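# Attention in Superposition: Capacity Grows Linearly with the Number of Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether dividing a fixed key–query budget $D_K=h\,d_k$ among $h$ heads increases the number of relations an attention layer can store, even when $D_K\le d_{\text{model}}$ and one head could use the whole budget. We extend Adler's Relational Graph Recognition so that each token is a sum of $s$ active features and relations hold between features. For $h$ up to about $s$, we prove that the capacity is
$$\widetilde\Theta\!\left(\frac{h\;d_{\text{model}}\,\min\{D_K,d_{\text{model}}\}}{s^2}\right)$$
relations, for both max-over-heads and softmax attention. Up to logarithmic factors, $h$ heads therefore store $h$ times as much as one head with the same number of parameters, although every query has a single target. Heads wider than $d_{\text{model}}/h$ bring no further gain. The lower bound holds for every embedding and all real weights, with no assumption on norms, margins or precision. For embeddings learned together with the graph and $D_K\le d_{\text{model}}$, the gain is $\min\{h,s\}$: the useful number of heads is the number of features active in a token.

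## 1 Introduction

A self-attention layer decides where to attend by comparing queries with keys, and in practice it divides this comparison among many narrow heads [20]. The division changes neither the parameter count nor the leading cost of computing the scores. Does it increase the layer's *capacity*, the number of relations that it can store and recover?

Adler [1] proposed that it does, because separate heads reduce the interference caused by superposition. He introduced Relational Graph Recognition (RGR), showed that $m'$ relations need $D_K\approx m'/d_{\text{model}}$, and observed a multi-head advantage in experiments with one target per query. As he notes, his theoretical comparison with a single head concerns one family of constructions.

For $D_K>d_{\text{model}}$, a single head is at a disadvantage for a simple reason: its score matrix has rank at most $d_{\text{model}}$. For $D_K\le d_{\text{model}}$, which includes the standard Transformer, one head already stores nearly as many RGR relations as it has parameters (Section 5). In that regime the original problem leaves little room for an advantage.

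We show that a polynomial advantage appears once tokens carry several features at a time, and we determine its size.

**Task.** A directed graph $G$ specifies which of $m$ features should attend to which. A token is the sum of the embeddings of $s$ features, as in the linear picture of superposition [7]. The layer must detect an edge from a feature of the query token to a feature of a key token, in the presence of the other active features.

**Capacity question.** Given $s$, $d=d_{\text{model}}$, $h$ and $d_k$, how many edges can the layer support?

**Why this abstraction.** RGR has superposition in the sense that $m$ embeddings share $d$ dimensions, but only one embedding is present in each token. With $s$ present, each score is a sum over $s^2$ pairs of features, and one relevant pair must be detected among them. Each query still has one target, so attending to several places at once plays no role.

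**Summary of results.** The notation $\widetilde\Theta$, $\widetilde O$, $\widetilde\Omega$ hides powers of $\log m$.

- **Constructions.** For $h\le s$, a layer can store $\widetilde\Omega(h\,d\min\{D_K,d\}/s^2)$ relations, using an embedding chosen without knowledge of $G$ (Theorem 4.1). With unstructured Gaussian embeddings, sufficiently many narrow heads store $\widetilde\Omega(dD_K/s)$ relations (Theorem 4.2).
- **Matching lower bound.** When $h\log^2(2h)$ is at most a small multiple of $s$, no embedding chosen without knowledge of $G$ and no real weights beat the first bound by more than logarithmic factors (Theorem 7.3). This is the main technical result.
- **Learned embeddings.** If the embedding may depend on $G$ and $D_K\le d$, the capacity is $\widetilde\Theta(\min\{h,s\}\,mD_K/s^2)$ for all heads of at least polylogarithmic width (Corollary 5.1).
- **Softmax.** Every bound holds both for max-over-heads and for summed softmax attention (Section 6).

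## 2 Related Work

The task, the budget $D_K$, the two aggregation rules and the use of random signatures come from Adler [1]. His lower bounds count parameters, assuming either bounded precision or bounded norms with a constant margin. They depend on $h$ only through $D_K$, so they cannot compare two ways of dividing one budget.

The case $s=h=1$ is a form of linear associative memory. Its capacity is proportional to the parameter count up to logarithms [16], and sharp constants are now known [5, 10].

Vaintrob, Mendel and Hänni [19] proposed viewing a head as a test for many pairs of superposed features, and sketched a construction for roughly $d\,d_k$ pairs on sparse inputs. Adler and Shavit [2] bound computation in superposition for feed-forward networks. Garg, Kleinberg and Peng [9] show that reading all features of every $s$-sparse input with linear probes needs dimension about $s^2$. These results do not determine how attention capacity depends on $h$.

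The closest precedent for our construction is in text retrieval. Luan et al. [15] show that a random projection of dimension about $s^2$ detects overlap between two bags of $s$ words. They also observe that partitioning the vocabulary and taking a maximum over parts can improve the margin. We use this idea. They point out that dimension-reduction lower bounds do not cover random inputs, or encoders that decide correctly without approximating inner products. Our lower bound covers both, for encoders that are additive over features.

Other separations concern different resources. Multi-vector retrieval is more expressive than single-vector retrieval on specially constructed instances [3, 14]. Lower bounds on head count are known for functions that combine many context positions [13, 18].

Our proofs use Warren's theorem [21, 17], the trace bound on the rank of near-identity matrices [4], and reconstruction of a matrix from sampled rows and columns [12]. Counting low-rank matrices through sparse descriptions follows the minrank argument of [11]. The separation of large from small entries under a truncated square loss follows [6].

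### 2.1 Our findings and common practice

The usual choice $d_k=d/h$ is, up to logarithms, the smallest width that attains the full capacity of $h$ heads in the range of Theorem 7.3. Sparse autoencoders for language models commonly use tens to hundreds of active features per token [8], which is comparable to common head counts. Our results are asymptotic, so these agreements are only suggestive.

## 3 Modeling the Self-Attention Mechanism

Let $V=[m]$. We consider directed graphs $G=(V,E)$ with all in-degrees and out-degrees at most $\Delta\ge1$, loops allowed. Put $m'=m\Delta$. The case $\Delta=1$ includes the permutation graphs. Feature $i$ has embedding $\mathbf x_i$, the $i$-th row of $X\in\mathbb R^{m\times d}$, where $d\le m$.

**Tokens.** A token is a tuple $T\in V^s$, represented by $\mathbf x_T=\sum_{j\in T}\mathbf x_j$. A *random token* has independent uniform entries. An *$i$-token* has first entry $i$ and independent uniform remaining entries. Different tokens are drawn independently.

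**Scores.** Head $k$ has real matrices $W_Q^{(k)},W_K^{(k)}\in\mathbb R^{d\times d_k}$. Its score for query token $Q$ and key token $T$ is
$$S^{(k)}(Q,T)=\big\langle\mathbf x_QW_Q^{(k)},\,\mathbf x_TW_K^{(k)}\big\rangle=\sum_{i\in Q}\sum_{j\in T}M^{(k)}_{ij},\qquad M^{(k)}=XW_Q^{(k)}W_K^{(k)\top}X^\top .$$
We absorb the factor $d_k^{-1/2}$ into the weights and fix the error tolerance $\delta=10^{-6}$.

**Max-over-heads version.** The layer *recognizes* $G$ if there is a threshold $\tau$ with the following property. For every $(i,j)$, on an $i$-token $Q$ and a $j$-token $T$, the test $\max_kS^{(k)}(Q,T)>\tau$ correctly decides whether $(i,j)\in E$ with probability at least $1-\delta$. For $s=1$ this is RGR.

**Softmax version.** The context has $\ell\ge h/\delta$ key tokens; a condition $\ell\gtrsim h$ also appears in [1]. Each head takes a softmax over them, and the resulting weights are summed over heads. For an edge $(i,j)$, let the query be an $i$-token, and let the context consist of one $j$-token and $\ell-1$ random tokens. The layer *recognizes* $G$ if, for every edge, with probability at least $1-\delta$ the $j$-token is the unique token of total weight above $1/2$.

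**Sparsity.** We assume throughout that
$$\ell s^2\Delta\le\delta m/10, \tag{1}$$
with $\ell=1$ for max-over-heads. This makes accidental edges between tokens unlikely.

**Objective and budget.** An architecture *solves the task with fixed embeddings* if there is a distribution of $X$ such that, for every $G$, recognizing weights exist with probability at least $1/2$. It *solves the task with learned embeddings* if every $G$ is recognized by some choice of $X$ and weights. We treat both cases together by writing
$$D=\min\{D_K,d\},\qquad n=\begin{cases}d&\text{for fixed embeddings,}\\ m&\text{for learned embeddings.}\end{cases}$$
The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, which may change between occurrences.

## 4 Explicit Constructions

Put $\kappa=2+\log m$. The $h$ scores of an $i$-token against a $j$-token are *accurate* if they are all within $1/(2\kappa)$ of $0$, except that when $(i,j)\in E$ one of them is within $1/(2\kappa)$ of $1$. Our constructions achieve the following guarantee:
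$$\text{for every }(i,j),\text{ the scores are accurate with probability at least }1-3s^2\Delta/m. \tag{2}$$
This gives max-over-heads recognition with $\tau=1/2$. Lemma 6.1 shows that it also gives softmax recognition.

**Construction I: one group of sources per head.** Each head reads the query features of one group from its own block of coordinates. The other groups contribute nothing to its query.

> **Algorithm 1.**
> 1. Set $r=\lfloor D/(2h)\rfloor$ and $d_0=\lfloor d/2\rfloor$. Unused coordinates are set to zero.
> 2. For each feature $i$, independently draw a uniform head $k(i)$, a signature $\mathbf w_i\sim\mathcal N(0,I_r/r)$ and a code $\mathbf y_i\sim\mathcal N(0,I_{d_0}/d_0)$.
> 3. **Embedding.** Set $\mathbf x_i=(\mathbf e_{k(i)}\otimes\mathbf w_i,\ \mathbf y_i)$. This does not depend on $G$.
> 4. **Queries.** Head $k$ reads the $k$-th block of the first part of the token.
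> 5. **Keys.** Head $k$ maps the second part $\mathbf y$ of the token to $\sum_{(u,v)\in E:\,k(u)=k}\langle\mathbf y_v,\mathbf y\rangle\,\mathbf w_u$.
> 6. **Learned variant.** Replace the second part of $\mathbf x_j$ by $\sum_{u:(u,j)\in E}\mathbf e_{k(u)}\otimes\mathbf w_u$. Head $k$ uses the $k$-th block of this part as its key.

**Theorem 4.1 (Recognition in superposition).** Suppose that $D\ge Ch\log^7m$ and
$$m'\le\frac{\min\{h,s\}\;nD}{C\,s^2\log^7m}.$$
Then for every $G$, Algorithm 1 satisfies (2) with probability at least $1-m^{-3}$.

For $h\le s$ the first hypothesis follows from the second, because $m'\ge n$.

**Construction II: Gaussian embeddings.** An advantage exists even without block structure in the embedding. The next result uses Adler's de-embedding construction, with about $d/s$ edges per head in place of $d$.

**Theorem 4.2 (Recognition under Gaussian embeddings).** Let the $\mathbf x_i$ be independent $\mathcal N(0,I_d/d)$ vectors. Suppose that $d\ge Cs\log^5m$, $d_k\ge C\log^5m$ and $h\ge C(sm'/d)\log^4m$. Then for every $G$, with probability at least $1-m^{-3}$, there are weights satisfying (2). In particular, $D_K=O((sm'/d)\log^9m)$ suffices.

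Both proofs are in Appendix A.

## 5 The Power of Multiple Heads

The mechanism is as follows. Take fixed embeddings, $h\le s$ and $D_K\le d$. A head in Construction I stores $m'/h$ edges in about $dD_K/h$ parameters. An unrelated pair of features adds noise of variance about $m'/(dD_K)$ to its score, whatever the value of $h$. But the head receives only $s^2/h$ of the $s^2$ active pairs. Its total noise variance is therefore about $s^2m'/(h\,dD_K)$, and recognition succeeds when this is small. Section 7 shows that no other design does substantially better.

**Corollary 5.1 (Capacity law).** The following hold in both model versions, with sufficient and necessary conditions on $m'$ that differ by a power of $\log m$.

1. If $s\ge Ch\log^2(2h)$, the threshold for solving the task is $m'=\widetilde\Theta(h\,nD/s^2)$.
2. With learned embeddings and $Ch\log^7m\le D_K\le d$, it is $m'=\widetilde\Theta(\min\{h,s\}\,mD_K/s^2)$ for every $s$.

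*Proof.* Sufficiency is Theorem 4.1. Necessity is Theorem 7.3 when $s\ge Ch\log^2(2h)$. In the remaining case of part 2, $\min\{h,s\}=\widetilde\Omega(s)$ and Theorem 7.2 applies. ∎

**Single head and multiple heads.** Take permutation graphs, fixed embeddings, $D_K=d$ and $s=d^{1/4}$. One head stores at most $\widetilde O(d^{3/2})$ relations, whatever the embedding. With the same number of parameters, $s$ heads store $\widetilde\Omega(d^{7/4})$. Theorem 4.2 reaches the same number on Gaussian embeddings, using more heads.

**Learned embeddings.** For permutation graphs with $s\ge C$, one head needs $D_K=\widetilde\Omega(s^2)$, even if the embedding is optimized for the permutation. With $s$ heads, $D_K=\widetilde O(s)$ suffices.

**Head width.** The threshold in part 1 depends on $d_k$ only through $\min\{h\,d_k,d\}$. Hence $h$ heads of width $d/h$ have the same capacity, up to logarithms, as $h$ heads of full width, which have $h$ times as many parameters.

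**One feature per token.** At $s=h=1$ and $D_K\le d$, Theorem 4.1 gives $\widetilde\Omega(dD_K)$ relations. This is within logarithmic factors of the parameter count.

## 6 Analysis of the Softmax Model Variant

Two reductions let us treat the two versions together. The first serves the constructions and the second the lower bounds.

**Lemma 6.1 (Accurate scores suffice).** If (2) holds, then multiplying all scores by $\kappa$ gives softmax recognition.

*Proof.* A random token is a $j'$-token for uniform $j'$, and $(i,j')\in E$ with probability at most $\Delta/m$. So, except with probability $4\ell s^2\Delta/m\le\delta$, the target has logit at least $\kappa-1/2$ in one head and all other logits lie in $[-1/2,1/2]$. The target then has weight at least $1/(1+\ell e^{1-\kappa})>1/2$. Every other token has total weight at most $eh/\ell<1/2$. ∎

**Lemma 6.2 (Reduction to thresholds).** Suppose a layer recognizes $G$ in either version. Then there are random real thresholds $\tau_1,\dots,\tau_h$, drawn independently of the key token from a law that depends only on $\mathbf x_Q$, with the following property. Say that head $k$ *fires* if $S^{(k)}(Q,T)>\tau_k$. Then some head fires

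- with probability at most $2\delta$ when $Q$ and $T$ are random tokens;
- with probability at least $1/3$ when $Q$ is an $i$-token, $T$ is a $j$-token and $(i,j)\in E$.

*Proof.* For max-over-heads take $\tau_k=\tau$ and use $\Delta/m\le\delta$.

For softmax, draw random tokens $T_2,\dots,T_\ell$ and independent standard logistic variables $\xi_k$. Set
$$\tau_k=\xi_k+\log\sum_{t=2}^{\ell}e^{S^{(k)}(Q,T_t)}.$$
Given all the tokens, the heads fire independently, and head $k$ fires with probability equal to its softmax weight on $T$. If $T$ is random, these weights have expected sum $h/\ell\le\delta$ by symmetry. For an edge, their sum exceeds $1/2$ with probability at least $1-\delta$. Some head then fires with overall probability at least $(1-\delta)(1-e^{-1/2})>1/3$. ∎

## 7 Lower Bounds on Recognition in Superposition

Let $\pi_1,\dots,\pi_\Delta$ be independent uniform permutations of $V$, and let $G$ have the edges $(i,\pi_t(i))$. Let $\nu$ be the law of $(i,\pi_t(i))$ for uniform $i$ and $t$. Both marginals of $\nu$ are uniform. A set $\mathcal B\subseteq V^2$ *captures* $G$ if
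$$|\mathcal B|\le m^2/600\qquad\text{and}\qquad\nu(\mathcal B)\ge1/25 .$$

**Lemma 7.1.** A fixed set captures $G$ with probability at most $e^{-m'/25}$.

*Proof.* Let $a=\lceil m'/25\rceil$. Capture requires at least $a$ of the $\Delta|\mathcal B|$ events $\pi_t(i)=j$ with $(i,j)\in\mathcal B$. Any $a$ of them hold together with probability at most $(e/m)^a$, since $m(m-1)\cdots(m-u+1)\ge(m/e)^u$ for $u\le m$. A union bound gives $(e^2\Delta|\mathcal B|/(am))^a\le(25e^2/600)^a\le e^{-a}$. ∎

Both lower bounds show that a recognizing layer yields a capturing set from a small family. To count these families we use **Warren's theorem**, in the form that allows zero signs [21, 17]: $a$ real polynomials of degree at most $g\ge1$ in $v$ variables have at most $(Cga)^v$ sign patterns in $\{-,0,+\}^a$.

**Warm-up: a bound for every head count.** The vocabulary can be packed into about $m/s$ tokens, and the queries and keys of those tokens already reveal much of $G$.

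**Theorem 7.2.** If an architecture solves the task, even with learned embeddings, then $m'\le C\,mD_K\log m/s$.

*Proof.* By (1) we may assume $D_K\le m$. Fix a layer recognizing $G$. Draw $w=\lceil m/s\rceil$ random query tokens, each with its thresholds, and $w$ random key tokens. Let $\mathcal B$ consist of the pairs $(i,j)$ with $i\in Q$ and $j\in T$ for some drawn pair $(Q,T)$ on which a head fires. Then $\mathbb E|\mathcal B|\le2\delta w^2s^2\le8\delta m^2$.

A feature $i$ occurs in some query token with probability at least $1-1/e$. As a multiset, the first such token is within total variation distance $s/m$ of an $i$-token. Indeed, each contains a second copy of $i$ with probability at most $s/m$, and the two laws agree given that there is none. The same holds for keys. So each edge lies in $\mathcal B$ with probability at least $(1-1/e)^2(1/3-2s/m)\ge1/8$. It follows that $\mathcal B$ captures $G$ with probability at least $1/8-1/25-4800\delta\ge0.08$.

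The drawn tuples are independent of $G$. Given them, $\mathcal B$ is determined by the signs of $hw^2$ quadratic polynomials in the queries, keys and thresholds, which comprise at most $3wD_K$ variables. Averaging over $G$ and the embedding, Lemma 7.1 gives $0.04\le\exp(CwD_K\log m-m'/25)$. ∎

**The bound that depends on the head count.** Our main result is the following.

**Theorem 7.3 (Interference lower bound).** Suppose $s\ge Ch\log^2(2h)$. If an architecture solves the task, then
$$m'\le C\,\frac{h\,nD}{s^2}\,\log^3(2h)\,\log m .$$

A variance calculation is not enough to prove this. A head may have enormous scores on a few pairs, or may be useful only on the rare tokens whose interference happens to cancel. We therefore use a truncated second moment. For a function $f:V\to\mathbb R$ and a matrix $N$, define the *mass*
$$\mu(f)=\frac1m\sum_j\min\{1,f(j)^2\},\qquad \mu_{I\times J}(N)=\frac1{m^2}\sum_{i\in I,\,j\in J}\min\{1,N_{ij}^2\}.$$
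Both satisfy $\mu(f+g)\le2\mu(f)+2\mu(g)$. For subspaces $U,U'\subseteq\mathbb R^V$, let $U\otimes U'$ denote the matrices with columns in $U$ and rows in $U'$.

Fix $\eta=10^{-5}$. A matrix $N$ is a *$p$-witness* for $G$ if there are sets $I,J\subseteq V$, each omitting at most $\eta m$ features, such that
$$\mu_{I\times J}(N)\le p\qquad\text{and}\qquad\nu\{(i,j)\in I\times J:\ |N_{ij}|\ge1\}\ge1/20 .$$

**Proposition 7.4 (Merging the heads).** Suppose $s\ge Ch\log^2(2h)$ and a layer recognizes $G$. Let $\mathcal X$ be the span of the constant function $\mathbf 1$ and the columns of $X$. Then $G$ has a $p$-witness in $\mathcal X\otimes\mathcal X$ of rank at most $D_K$, where $p=Ch\log^3(2h)/s^2\le\eta$.

**Proposition 7.5 (Compressing a witness).** Let $\mathcal Y\subseteq\mathbb R^V$ have dimension $n_0$, let $1\le r\le n_0$, and let $0<p\le\eta$. There is a family of at most $\exp(Cprn_0\log m)$ sets such that every $G$ with a $p$-witness of rank at most $r$ in $\mathcal Y\otimes\mathcal Y$ is captured by one of them.

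Such a witness has about $rn_0$ parameters. The proposition says that a fraction $p$ of that number suffices to locate many of its large entries.

*Proof of Theorem 7.3.* With fixed embeddings, averaging gives one $X$ for which the random graph $G$ can be recognized with probability at least $1/2$. Take $\mathcal Y=\mathcal X$. With learned embeddings take $\mathcal Y=\mathbb R^V$. In both cases $n_0\le2n$, and the witness from Proposition 7.4 has rank at most $r=\min\{D_K,d+1,n_0\}\le2D$. Proposition 7.5 and Lemma 7.1 give $1/2\le\exp(CpnD\log m-m'/25)$. ∎

### 7.1 Two sampling lemmas

We use two standard facts.

- **(F1)** For independent uniform signs $\epsilon_a$ and real $y_a$, we have $|\sum_a\epsilon_ay_a|\ge\frac12\|y\|_2$ with probability at least $3/16$ (Paley–Zygmund).
- **(F2)** If a sum of independent $[0,1]$-valued variables has mean at least $8$, it is at least $4$ with probability at least $1/2$ (Chebyshev).

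For a sequence $R=(j_1,\dots,j_q)$, write $\|f\|_R^2=\sum_tf(j_t)^2$. For a subspace $U\subseteq\mathbb R^V$, let $E_{U,R}:\mathbb R^q\to U$ be a linear map that returns a least-squares fit to values given on $R$. Call $j$ *typical for $(U,R)$* if $|u(j)|\le\|u\|_R$ for all $u\in U$. Two elements of $U$ that agree on $R$ agree at every typical point. So at typical points the fit reproduces elements of $U$ and does not depend on the choice of $E_{U,R}$.

**Lemma 7.6 (Leave-one-out).** Fix $U$ and $g:V\to\mathbb R$. Draw $j_1,\dots,j_q,j$ independently from one distribution on $V$, and put $\hat g=E_{U,R}(g|_R)$. Then
$$\Pr[j\text{ is not typical}]\le\frac{2\dim U}{q},\qquad \mathbb E\big[\hat g(j)^2\,\mathbb 1\{j\text{ typical}\}\big]\le9\,\mathbb E\,g(j)^2 .$$

*Proof.* Restrict all functions to the $q+1$ sampled points, with $j$ last. Let $P$ be the orthogonal projection of $\mathbb R^{q+1}$ onto the restriction of $U$, and let $\theta$ be its last diagonal entry. Then $j$ is typical exactly when $\theta\le1/2$. Exchangeability gives $\mathbb E\theta\le\dim U/(q+1)$, which proves the first bound.

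If we replace the last coordinate of $g$ by $\hat g(j)$, the resulting vector has projection $\hat g$. Comparing last coordinates gives
$$(1-\theta)\big(g(j)-\hat g(j)\big)=(g-Pg)_{q+1}.$$
By exchangeability, the right side has second moment at most $\mathbb E\,g(j)^2$. On the typical event $1-\theta\ge1/2$, so the triangle inequality in $L^2$ gives the second bound. ∎

**Lemma 7.7 (From a sum to its terms).** Let $\phi,\phi_1,\dots,\phi_b$ be i.i.d. random functions on $V$, with $\phi$ and $-\phi$ equal in law. Suppose that $\Pr[\mu(\sum_a\phi_a)>\gamma]\le10^{-3}$. Then there are a set $J\subseteq V$ and a set $\mathcal F$ of functions such that
$$|V\setminus J|\le C\gamma m,\qquad\Pr[\phi\notin\mathcal F]\le\frac1b,\qquad\mathbb E\big[\mathbb 1\{\phi\in\mathcal F\}\,\mu(\phi\mathbb 1_J)\big]\le\frac{C\gamma}{b}.$$

*Proof.* Put $\psi_a(j)=\min\{1,\phi_a(j)^2\}$ and $\Psi=\sum_a\psi_a$. Let $\mathcal E$ be the event, determined by the $\phi_a$, that $\mu(\sum_a\epsilon_a\phi_a)>\gamma$ for at most $1/16$ of all sign vectors $\epsilon$. Symmetry and Markov's inequality give $\Pr[\mathcal E^c]\le0.016$.

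On $\mathcal E$, for each $j$, at least $3/16-1/16=1/8$ of the sign vectors satisfy both $\mu(\sum_a\epsilon_a\phi_a)\le\gamma$ and the inequality of (F1) at $j$. Averaging over signs and over $j$ gives
$$\frac1m\sum_j\mathbb E\big[\mathbb 1_{\mathcal E}\min\{1,\Psi(j)\}\big]\le32\gamma. \tag{3}$$
Let $J=\{j:\mathbb E\Psi(j)\le8\}$. By (F2), each $j\notin J$ contributes at least $0.48$ to the sum in (3). This proves the first claim.

Let $\mathcal F=\{f:\Pr[\mathcal E\mid\phi_1=f]\ge1/2\}$. Let $Z$ count the indices $a$ with $\phi_a\notin\mathcal F$, and put $z=\mathbb EZ$. By Cauchy–Schwarz,
$$z/2\le\mathbb E[Z\mathbb 1_{\mathcal E^c}]\le\sqrt{0.016(z+z^2)}.$$
Hence $z\le1$, which is the second claim.

Finally, we have
$$\min\{1,\Psi\}\ge\sum_a\frac{\psi_a}{1+\Psi-\psi_a}.$$
For $j\in J$, given any value of $\phi_a$ in $\mathcal F$, the events $\mathcal E$ and $\Psi(j)-\psi_a(j)\le32$ hold together with probability at least $1/2-1/4$. So the left side of (3) is at least $\frac b{132}\,\mathbb E[\mathbb 1\{\phi\in\mathcal F\}\,\mu(\phi\mathbb 1_J)]$. ∎

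### 7.2 Merging the heads

*Proof of Proposition 7.4.* Put $\varepsilon=10^{-6}$. Choose an integer $L=O(\log(2h))$ such that $(1-\varepsilon/2)^L<\varepsilon/h$. Then also $he^{-L/2048}\le\varepsilon$. Set
$$b=\lfloor(s-1)/L\rfloor,\qquad\rho=16/b,\qquad q=\lfloor\varepsilon/(256\rho)\rfloor .$$
By hypothesis, $hL^2/s$ is below any absolute constant we need. In particular, $b$ and $q$ have order $s/L$. Among the token positions $2,\dots,s$, fix $L$ disjoint blocks of size $b$.

We omit the head index when discussing one head. Let $M_i$ be row $i$ of its matrix $M$, and put $f_Q=\sum_{i\in Q}M_i$, so that $S(Q,T)=\sum_{j\in T}f_Q(j)$. Let $\bar f_Q$ be $f_Q$ minus a median of its values, and define
$$\lambda(Q)=\inf\{\lambda>0:\ \mu(\bar f_Q/\lambda)\le\rho\}.$$
The head *sees $j$ from $Q$* if $|\bar f_Q(j)|>\lambda(Q)$.

To avoid dividing by zero, put $\sigma(Q)=\max\{\lambda(Q),\lambda_0\}$, where $\lambda_0>0$ is smaller than all of the finitely many nonzero numbers $|\bar f_{Q'}(j)|$. Then $\mu(\bar f_Q/\sigma(Q))\le\rho$, and seeing $j$ is equivalent to $|\bar f_Q(j)|>\sigma(Q)$.

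**Step 1: Some head sees the target.** Draw $(i,j)\sim\nu$, an $i$-token $Q$ with its thresholds, and a $j$-token $T$. Note that $Q$ is a random token. We claim that
$$\Pr[\text{some head sees }j\text{ from }Q]\ge0.3. \tag{4}$$

Draw an independent replacement for each block of $T$. Given $Q$, replacing one block raises a given head's score by at least $\lambda(Q)$ with probability at least $3/64$. If $\lambda(Q)=0$, this follows from symmetry. Otherwise $\mu(\bar f_Q/\lambda(Q))=\rho$ by continuity. The change in score is a sum of $b$ independent symmetric terms $y_a=f_Q(j_a')-f_Q(j_a)$, and the median property gives
$$\mathbb E\min\{1,y_a^2/\lambda(Q)^2\}\ge\rho/2=8/b.$$
By (F2), $\|y\|_2\ge2\lambda(Q)$ with probability at least $1/2$. Then (F1) and symmetry give the bound $\frac12\cdot\frac3{16}\cdot\frac12=\frac3{64}$.

By Hoeffding's inequality, except with probability $he^{-L/2048}\le\varepsilon$, every head has at least $L/32$ blocks whose replacement raises its score by this much.

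Form $T^*$ from $T$ by replacing one uniformly chosen block, and replacing $j$ by a fresh uniform feature $j^*$. Then $T^*$ is a random token independent of $Q$ and the thresholds. Suppose a head fires on $T$, does not see $j$, and has at least $L/32$ such blocks. With conditional probability at least $1/64$, we choose one of them and also have $\bar f_Q(j^*)\ge0$. Replacing $j$ then lowers the score by at most $\lambda(Q)$, so the head fires on $T^*$.

By Lemma 6.2, the probability that some head fires on $T$ without seeing $j$ is therefore at most $128\delta+\varepsilon$. Some head fires on $T$ with probability at least $1/3$, so (4) follows.

**Step 2: Interference that can cancel lies near a small subspace.** Fix a head. Rescaling $M$ and $\lambda_0$ together does not change what it sees, so we may normalize them so that, for a random token $Q$,
$$\Pr[\sigma(Q)<1]\le\varepsilon/h\le\Pr[\sigma(Q)\le1]. \tag{5}$$
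Let $Y=\sum_{a=1}^b(M_{i_a}-M_{i_a'})$, with all indices independent and uniform. Call a function $f$ *near* a subspace $U$ if $\mu(f-u)\le4\rho$ for some $u\in U$. We claim that there is a subspace $U$ with
$$\mathbf 1\in U\subseteq\mathcal X,\qquad\dim U\le L,\qquad\Pr[Y\text{ is near }U]\ge1-\varepsilon. \tag{6}$$

Suppose not. Draw two random tokens, and let $Y_l$ be the difference between their sums of rows over block $l$. Call $l$ *new* if $Y_l$ is not near $U_l=\operatorname{span}(\mathbf 1,Y_1,\dots,Y_{l-1})$. Each index is new with conditional probability at least $\varepsilon$. So the number $Z$ of new indices satisfies $\mathbb E\,2^{-Z}\le(1-\varepsilon/2)^L$.

For $\omega\in\{0,1\}^L$, form $Q^\omega$ from the first token by taking block $l$ from the second whenever $\omega_l=1$. Suppose that $\omega\ne\omega'$ differ only at new indices, the last of which is $l$. Then
$$\bar f_{Q^\omega}-\bar f_{Q^{\omega'}}\in\pm Y_l+U_l.$$
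If both tokens had $\sigma\le1$, this difference would have mass at most $4\rho$, and $l$ would not be new. So $\sigma(Q^\omega)\le1$ for at most a fraction $2^{-Z}$ of all $\omega$. Each $Q^\omega$ is a random token, so $\Pr[\sigma(Q)\le1]\le(1-\varepsilon/2)^L<\varepsilon/h$. This contradicts (5) and proves (6).

Call a pair $(i,i')$ *bad* if $\mu(M_i-M_{i'}-u)>16\rho$ for all $u\in U$. Reversing the first bad pair in $Y$ preserves the law of the indices. The two resulting sums cannot both be near $U$, since they differ by $2(M_i-M_{i'})$. So $Y$ contains a bad pair with probability at most $2\varepsilon$. It follows that
$$\Pr[\text{a uniform pair is bad}]\le1/b. \tag{7}$$

**Step 3: Removing the subspace by a linear map.** Draw a sequence $R$ of $q$ independent uniform features, and put $\Pi f=E_{U,R}(f|_R)$. Fix a value $Y=u+g$ with $u\in U$ and $\mu(g)\le4\rho$, and let $g_0=g\,\mathbb 1\{|g|\le1\}$.

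The sample meets $\{|g|>1\}$ with probability at most $4q\rho\le\varepsilon$. When it does not, $Y-\Pi Y=g-\Pi g_0$ at every typical point. By Lemma 7.6, the expectation of $\mu(Y-\Pi Y)$ on this event is at most $2L/q+8\rho+72\rho=O(L^2/s)$. Markov's inequality and (6) now give
$$\Pr_{R,Y}[\mu(Y-\Pi Y)>\gamma]\le3\varepsilon,\qquad\text{where }\gamma=CL^2/s.$$
So, with probability at least $0.997$ over $R$, Lemma 7.7 applies to $\phi=(\mathrm{Id}-\Pi)(M_i-M_{i'})$.

Draw one more uniform feature $i_0$, and define a matrix $N$ by its rows:
$$N_i=(\mathrm{Id}-\Pi)(M_i-M_{i_0}).$$
It has rank at most $d_k$ and lies in $\mathcal X\otimes\mathcal X$. Take $J$ and $\mathcal F$ from Lemma 7.7, and let $I=\{i:N_i\in\mathcal F\}$. By Markov's inequality, with probability at least $0.99$ over $(R,i_0)$, the lemma applies and
$$|V\setminus I|+|V\setminus J|\le CL^2m/s,\qquad\mu_{I\times J}(N)\le CL^3/s^2. \tag{8}$$
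Call the head *good* in this case. Otherwise reset $N=0$ and $I=J=V$, so that (8) always holds. We use the same $(R,i_0)$ for every head and write $N^{(k)},I_k,J_k$ for the results.

**Step 4: Entries on edges remain large.** Draw $(i,j)$ and $Q$ as in Step 1, independently of $(R,i_0)$. Let $Q_0$ be $Q$ with its first entry replaced by $i_0$. Then $Q_0$, $R$ and $j$ are independent. Except with probability $\varepsilon+O(hL^2/s)$, all of the following hold for every head:

- $\sigma(Q)\ge1$, by (5);
- $(i,i_0)$ is not bad, by (7);
- $j$ is typical for $(U+\operatorname{span}(f_{Q_0}),R)$, by Lemma 7.6;
- $i\in I_k$ and $j\in J_k$, by (8).

Now consider the first head that sees $j$ from $Q$, if there is one. Its identity does not depend on $(R,i_0)$, so the next estimates need no union bound over heads. It is good except with probability $0.01$. For any fixed $g$, we have $\Pr[\|g\|_R>1/4]\le16q\mu(g)$. Apply this to $\bar f_Q/\sigma(Q)$, and to a function $M_i-M_{i_0}-u$ of mass at most $16\rho$. Since $\Pi$ minimizes the residual on $R$, except with probability $2\varepsilon$ we obtain
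$$\|\bar f_Q\|_R\le\sigma(Q)/4,\qquad\|N_i\|_R\le1/4 .$$

The function $\bar f_Q-N_i$ lies in $U+\operatorname{span}(f_{Q_0})$. Typicality therefore gives
$$|\bar f_Q(j)-N_{ij}|\le\|\bar f_Q-N_i\|_R\le\sigma(Q)/2 .$$
The head sees $j$, so $|N_{ij}|\ge\sigma(Q)/2\ge1/2$.

Put $I=\bigcap_kI_k$ and $J=\bigcap_kJ_k$. By (4), with probability at least $0.2$ we have $(i,j)\in I\times J$ and $|N^{(k)}_{ij}|\ge1/2$ for some $k$.

**Step 5: Adding the heads.** Let $N=2\sum_k\epsilon_kN^{(k)}$ with independent uniform signs. This matrix lies in $\mathcal X\otimes\mathcal X$ and has rank at most $D_K$. By (8), $I$ and $J$ each omit at most $\eta m$ features.

If some $|N^{(k)}_{ij}|\ge1/2$, then $|N_{ij}|\ge1$ for at least one of the two values of $\epsilon_k$. So the $\nu$-measure of $\{(i,j)\in I\times J:|N_{ij}|\ge1\}$ has expectation at least $0.1$. It is thus at least $1/20$ with probability at least $1/20$.

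By Jensen's inequality over the signs,
$$\mathbb E_\epsilon\min\{1,N_{ij}^2\}\le4\sum_k\min\{1,(N^{(k)}_{ij})^2\}.$$
With (8) and Markov's inequality, $\mu_{I\times J}(N)\le ChL^3/s^2$ except with probability $1/40$. Some outcome satisfies both conditions and is the required witness. The hypothesis on $s$ gives $p\le\eta$. ∎

### 7.3 Compressing a witness

The next lemma converts a bound on mass into a bound on the ordinary second moment, after subtracting a matrix with few parameters. Put $K=\lceil10/\eta\rceil$.

**Lemma 7.8 (Sparse reconstruction).** Let $N\in U\otimes U'$, where $\dim U\le a$ and $\dim U'\le a'$. Suppose that $\mu_{I\times J}(N)\le p$ and $|I|,|J|\ge m/2$. Then there are sequences $R\in V^{Ka}$ and $R'\in V^{Ka'}$, a matrix $Z$ with at most $Cpaa'$ nonzero entries, and sets $I',J'$ obtained by deleting at most $\eta m$ elements from each of $I,J$, such that
$$\frac1{m^2}\sum_{i\in I',\,j\in J'}\big(N-E_{U,R}\,Z\,E_{U',R'}^\top\big)_{ij}^2\le Cp .$$

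*Proof.* Sample the entries of $R$ uniformly from $I$ and those of $R'$ uniformly from $J$, all independently. Let $I'$ and $J'$ be the typical elements of $I$ and $J$.

Let $N^\circ$ be $N$ with all entries of absolute value above $1$ set to zero. Take $Z$ to be the restriction of $N-N^\circ$ to $R\times R'$. Its expected number of nonzero entries is at most $4pK^2aa'$.

On $I'\times J'$ the fits reproduce $N$, so the error there equals $E_{U,R}\,N^\circ|_{R\times R'}\,E_{U',R'}^\top$. Apply Lemma 7.6 first in the row variable and then in the column variable. The displayed quantity has expectation at most $81p$. The same lemma bounds the expected sizes of $I\setminus I'$ and $J\setminus J'$ by $2m/K$. With positive probability, all four quantities are at most five times these bounds. ∎

*Proof of Proposition 7.5.* Let $N$ be a witness, with sets $I$ and $J$.

**Step 1: We have $pr\ge c$.** Draw $t=\lfloor1/(1600p)\rfloor$ independent pairs $(i_a,j_a)$ from $\nu$, conditioned to lie in $I\times J$ and to have $|N_{i_aj_a}|\ge1$. Each conditional marginal is at most $20$ times the uniform distribution. So for each $a$,
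$$\mathbb E\sum_{a'\ne a}\min\{1,N_{i_aj_{a'}}^2\}\le400pt\le1/4 .$$
For some outcome, this sum is below $1$ for $t'\ge3t/4$ values of $a$. Restrict the matrix $(N_{i_aj_{a'}})$ to those indices and divide each row by its diagonal entry. The result has trace $t'$ and squared Frobenius norm at most $2t'$. Its rank is therefore at least $t'^2/(2t')$, which gives $r\ge c/p$.

**Step 2: Isolating the large entries.** Apply Lemma 7.8 with $U=\mathcal Y$ and $U'$ the row space of $N$. We obtain $N_1=FE_{U',R'}^\top$, where
$$F=E_{\mathcal Y,R_1}Z_1$$
has $Kr$ columns and $Z_1$ has $O(prn_0)$ nonzero entries. On the remaining rectangle, $N_1$ has mass $O(p)$.

The space $U'$ may still have many parameters, so we apply the lemma again. Regard $N_1$ as an element of $\operatorname{col}(F)\otimes\mathcal Y$. We obtain
$$H=E_{\operatorname{col}(F),R_2}\,Z_2\,E_{\mathcal Y,R_3}^\top ,$$
where $Z_2$ also has $O(prn_0)$ nonzero entries. The matrix $N-H$ lies in $\mathcal Y\otimes\mathcal Y$ and has rank $O(r)$. For sets $I_2\subseteq I$ and $J_2\subseteq J$, each omitting at most $3\eta m$ features of $V$, it satisfies
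$$\frac1{m^2}\sum_{i\in I_2,\,j\in J_2}(N-H)_{ij}^2\le Cp. \tag{9}$$

**Step 3: Sketching the remainder.** Choose functions $\beta_1,\beta_2,\dots$ in the row space of $N-H$ whose restrictions to $J_2$ form an orthonormal basis of the restricted row space, for the inner product $\frac1m\sum_{j\in J_2}$. Put
$$\alpha_a(i)=\frac1m\sum_{j\in J_2}(N-H)_{ij}\,\beta_a(j).$$
All these functions lie in $\mathcal Y$, and $(N-H)_{ij}=\langle\alpha(i),\beta(j)\rangle$ for $j\in J_2$. By (9), $\frac1m\sum_{I_2}\|\alpha(i)\|^2\le Cp$. Also $\frac1m\sum_{J_2}\|\beta(j)\|^2\le Cr$. After deleting at most $\eta m$ more rows and columns, we have $\|\alpha(i)\|^2\|\beta(j)\|^2\le Cpr$ on a rectangle $I_3\times J_3$.

For $t=\lceil Cpr\rceil$ independent standard Gaussian vectors $g_1,\dots,g_t$, define
$$\widetilde N_{ij}=H_{ij}+\frac1t\sum_{a=1}^t\langle g_a,\alpha(i)\rangle\,\langle g_a,\beta(j)\rangle .$$
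On $I_3\times J_3$ this has mean $N_{ij}$ and variance at most $2\|\alpha(i)\|^2\|\beta(j)\|^2/t\le\eta/16$. So for some choice of the $g_a$, the pairs in $I_3\times J_3$ with $|\widetilde N_{ij}-N_{ij}|>1/4$ have measure at most $2\eta$, under both $\nu$ and the uniform distribution.

Let $\mathcal B=\{(i,j):|\widetilde N_{ij}|\ge1/2\}$. The complement of $I_3\times J_3$ has measure at most $8\eta$ under both distributions. Hence
$$|\mathcal B|/m^2\le16p+10\eta\le1/600,\qquad\nu(\mathcal B)\ge1/20-10\eta\ge1/25 .$$
Thus $\mathcal B$ captures $G$.

**Step 4: Counting the sets.** Fix the maps $E_{\mathcal Y,R}$ in advance. Let $F_0$ be a set of columns of $F$ whose restrictions to $R_2$ form a basis of the restricted column space, and let $\Phi$ be the matrix of these restrictions. We may take
$$E_{\operatorname{col}(F),R_2}=F_0(\Phi^\top\Phi)^{-1}\Phi^\top,$$
or the zero map if the basis is empty. Then $\widetilde N$ is specified by two kinds of data.

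- The discrete data are $R_1,R_2,R_3$, the supports of $Z_1$ and $Z_2$, and the indices of the columns in $F_0$. Since $r\le n_0$ and $pr\ge c$, there are $\exp(O(prn_0\log m))$ possibilities.
- The real data are the nonzero entries of $Z_1$ and $Z_2$, and the $2t$ elements $\langle g_a,\alpha(\cdot)\rangle$, $\langle g_a,\beta(\cdot)\rangle$ of $\mathcal Y$. These are $O(prn_0)$ numbers.

Given the discrete data, $\det(\Phi^\top\Phi)^2(\widetilde N_{ij}^2-1/4)$ is a polynomial of degree $O(r)$ in the real data, and its sign decides whether $(i,j)\in\mathcal B$. Warren's theorem allows $\exp(O(prn_0\log m))$ sign patterns for these $m^2$ polynomials. Multiplying by the number of discrete choices completes the proof. ∎

## 8 Limitations

Our bounds match only up to logarithmic factors. We have not optimized these factors or the constants, and we report no experiments.

With fixed embeddings, the matching lower bound requires $h\lesssim s/\log^2s$. We prove saturation at $h\approx s$ only for learned embeddings with $D_K\le d$. For fixed embeddings it remains open. For Gaussian embeddings we prove a gap of $\widetilde\Omega(s)$ between one head and many, but do not determine the capacity at each intermediate head count.

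Background features are independent and uniform, with unit activations. Correlated features and structured graphs may behave differently. Like RGR, the model describes the key–query channel of one layer. It omits layer normalization and the value pathway, through which heads could be combined with different signs. The results concern which weights exist, and do not show that training finds them.

## Appendix A: Further Details on the Explicit Constructions

Let $\Lambda$ be a sufficiently large constant multiple of $\log m$. Each of the following standard estimates fails with probability at most $m^{-10}$.

- **Chernoff.** A binomial variable with mean $a$ is at most $2a+\Lambda$.
- **Random projection.** Let $\Omega$ be the Gram matrix of independent $\mathcal N(0,I_r/r)$ vectors, with $r\ge\Lambda$. For fixed vectors $y,z$,
$$|y^\top\Omega z-y^\top z|\le\|y\|\,\|z\|\sqrt{\Lambda/r}. \tag{10}$$

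Fix $(i,j)$, an $i$-token $Q$ and a $j$-token $T$, with count vectors $\alpha,\beta\in\mathbb N^V$. Call $(Q,T)$ *clean* if neither token repeats a feature and no edge goes from an entry of $Q$ to an entry of $T$, except possibly between their first entries. This fails with probability at most $2s^2\Delta/m$.

It suffices to prove that
$$\Pr[(Q,T)\text{ is clean and the scores are not accurate}]\le m^{-6}, \tag{11}$$
where the probability is over both the tokens and the construction. Indeed, by Markov's inequality and a union bound, with probability at least $1-m^{-3}$ over the construction, the conditional probability in (11) is at most $1/m$ for every $(i,j)$. This gives (2). Each proof below applies the two estimates $O(m^2)$ times, so its total failure probability is within (11).

### A.1 Construction I

*Proof of Theorem 4.1.* Let $A$ be the adjacency matrix of $G$, and let $P_k$ be the coordinate projection onto $V_k=\{u:k(u)=k\}$. Put $\alpha_k=P_k\alpha$. Let $\Omega$ and $\Gamma$ be the Gram matrices of the signatures and the codes, with $\Gamma$ the identity in the learned variant. Then
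$$S^{(k)}(Q,T)=\alpha_k^\top\Omega z_k,\qquad z_k=P_kA\Gamma\beta .$$
For clean tokens, the ideal score $\alpha_k^\top A\beta$ is $1$ if $(i,j)\in E$ and $k=k(i)$, and is $0$ otherwise.

**Norms.** Put $t=\max\{1,s/h\}$. Every coordinate of $A\beta$ and of $A^\top\alpha$ is at most one plus a binomial variable of mean at most $1$, and so is $O(\Lambda)$. The support of $A\beta$ has size at most $s\Delta$. Applying the Chernoff bound to the random groups gives
$$\|\alpha_k\|^2=O(\Lambda t),\quad\|A^\top\alpha_k\|^2=O(\Lambda^2t\Delta),\quad\|P_kA\beta\|^2=O\!\Big(\Lambda^2\frac{s\Delta}h+\Lambda^3\Big),\quad|V_k|=O(m/h).$$

**Noise from the codes.** Apply (10) to $\Gamma$, pairing $\beta$ with $A^\top\alpha_k$ and with each row of $A$. We obtain
$$(\alpha_k^\top z_k-\alpha_k^\top A\beta)^2=O\!\Big(\frac{\Lambda^3ts\Delta}d\Big),\qquad\|z_k-P_kA\beta\|^2=O\!\Big(\frac{\Lambda sm'}{hd}\Big).$$
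Both left sides vanish in the learned variant.

**Noise from the signatures.** The matrix $\Omega$ is independent of $\alpha_k$ and $z_k$, and $r$ has order $D/h$. So (10) gives
$$(S^{(k)}-\alpha_k^\top z_k)^2=O\!\Big(\frac{\Lambda^4ts\Delta}D+\frac{\Lambda^5th}D+\frac{\Lambda^3tsm'}{nD}\Big).$$

**Separation.** Put
$$\zeta=\frac{tsm'}{nD}=\frac{s^2m'}{\min\{h,s\}\,nD}.$$
Since $D\le d\le n\le m$, we have $ts\Delta/d\le ts\Delta/D\le\zeta$ and $th/D\le h/D+\zeta$. Every score therefore has squared error $O(\Lambda^5(\zeta+h/D))$. The hypotheses make this at most $1/(2\kappa)^2$, which proves (11). ∎

### A.2 Construction II

*Proof of Theorem 4.2.* Independently assign each edge $e$ to a uniform head and give it a signature $\mathbf w_e\sim\mathcal N(0,I_{d_k}/d_k)$. Let $E_k$ be the set of edges assigned to head $k$. That head uses the query and key
$$\sum_{e=(u,v)\in E_k}\langle\mathbf x_u,\mathbf x_Q\rangle\,\mathbf w_e\qquad\text{and}\qquad\sum_{e=(u,v)\in E_k}\langle\mathbf x_v,\mathbf x_T\rangle\,\mathbf w_e .$$

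Write their coefficient vectors as $y_0+y_1$ and $z_0+z_1$, where $y_0=(\alpha_u)_{(u,v)\in E_k}$ and $z_0=(\beta_v)_{(u,v)\in E_k}$. For clean tokens, $y_0^\top z_0=\mathbb 1\{(i,j)\in E_k\}$.

Since $h\ge s\Delta$, the Chernoff bound gives $\|y_0\|^2,\|z_0\|^2\le3\Lambda$. It also gives $|E_k|\le2m'/h+\Lambda$. By (10) applied to the embeddings, every coordinate of $y_1$ and $z_1$ has absolute value at most $\sqrt{s\Lambda/d}$. Hence
$$\|y_1\|^2,\ \|z_1\|^2\le\Big(\frac{2m'}h+\Lambda\Big)\frac{s\Lambda}d\le\frac c{\Lambda^3},$$
where $c$ can be made as small as we wish by increasing the constant in the hypotheses.

Applying (10) to the signatures, the score differs from $y_0^\top z_0$ by at most
$$\frac{2\sqrt{3c}}\Lambda+\frac c{\Lambda^3}+O\!\Big(\Lambda\sqrt{\Lambda/d_k}\Big)\le\frac1{2\kappa}.$$
This proves (11). ∎
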